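# The Limits of Randomized Energy-Aware Scheduling in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sustainable federated learning framework of Güler and Yener, a client that needs $E_i$ rounds to recharge trains in one uniformly random round out of every $E_i$. The stated error after $R$ rounds is $O(1/R)$. We determine how much better any server can do in a large network of such clients when it observes their aggregated updates. If the clients start together, the optimal linear rate is governed by the least common multiple of the renewal cycles, which can be exponentially larger than the longest cycle. If they start at random times, the optimal error decays as $R^{-3}$ until $R$ approaches the number of clients, and we find its exact constant for losses with Lipschitz Hessians.

## I. Introduction

Devices that live on harvested energy cannot train in every round. Güler and Yener [1] proposed a scheduler for them that needs no coordination. Client $i$ cuts time into windows of $E_i$ rounds, trains in one random round of each window, and scales its update by $E_i$. The server uses only the weighted sum of the updates, which is also all it would see under secure or over-the-air aggregation [2], [3]. We ask how far the $O(1/R)$ guarantee of [1] can be improved by redesigning the server.

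Recent works obtain faster rates when all clients share one epoch. Reshuffling the clients gives $O(1/R^2)$ [4]. The rates of shuffled SGD are now well understood, and contain a cubic term when the Hessian is Lipschitz [5]–[7]. The lower bounds in this literature concern specific algorithms [8]. Variance reduction methods instead keep a state at each client [9] or store individual updates at the server [10].

Prior lower bounds for general algorithms let the server see individual responses [11], [12], possibly without their indices [13]. Here, a server that saw each client's update could collect a full gradient in $2E_{\max}$ rounds, where $E_{\max}=\max_i E_i$. It would reach error $\varepsilon$ in $O(E_{\max}\sqrt\kappa\log(1/\varepsilon))$ rounds, where $\kappa$ is the condition number. Hiding the individual updates does not obviously prevent this, since sums over changing sets of clients can be disaggregated [14], [15].

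We prove two laws. Both hold against every server, including randomized servers that know the entire schedule in advance.

- **The lcm law.** If the clients start together and take one local step, a large network needs
$$\Theta\big(\operatorname{lcm}(E_1,\dots,E_N)\sqrt\kappa\,\log(1/\varepsilon)\big)$$
rounds for all sufficiently small $\varepsilon$. With any number of local steps, the same rate holds up to horizons nearly linear in the number of clients per cycle length.
- **The cubic law.** If the clients start at random times, then over such horizons, after a burn-in, the minimax squared error for losses with Lipschitz Hessians is
$$(1+o(1))\,\frac{G^2}{\mu^2R^3}\sum_i p_i^2\,(E_i^3-E_i).$$
Here $p_i$ are the client weights, $G$ bounds the gradients, and $\mu$ is the strong convexity parameter.

Several ingredients are classical. Cubic variance decay and tapered means come from stratified quadrature and time series [16], [17]. We use Nesterov's chain, split between two types of clients as in [11] and randomly rotated with flat regions as in [12]. The main new step is to show that the random schedule hides this chain except when *all* windows end together.

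## II. Problem Formulation

### A. Federated Learning Setup

There are $N$ clients with losses $F_i:\mathbb R^d\to\mathbb R$ and weights $p_i>0$ that sum to one. The goal is to find the minimizer $w^*$ of $F=\sum_ip_iF_i$. The server knows a closed convex set $\mathcal W\ni w^*$ and the constants $\mu,L,G$ of Section IV. We write $\kappa=L/\mu$.

In round $t\in\{0,\dots,R-1\}$, the server broadcasts any point $w_t\in\mathbb R^d$ and $T$ learning rates in $[0,1/L]$, not all zero. A participating client takes $T$ gradient steps from $w_t$ and reaches $w_{it}$. Local gradients are exact, so that we measure only the cost of scheduling. After $R$ rounds the server outputs $\hat w$, and its normalized error is
$$\mathrm{err}=(\mu/G)^2\;\mathbb E\|\hat w-w^*\|^2 .$$
The dimension is unrestricted. The letters $c,C$ denote positive absolute constants, and $B(x,r)$ is a closed ball.

### B. Energy Profile and Client Scheduling

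Client $i$ has a renewal cycle $E_i$ and a *phase* $\theta_i\in\{0,\dots,E_i-1\}$, with $E_{\max}\ge2$. Its windows are the intervals of $E_i$ integers that begin at the times $t\equiv\theta_i\pmod{E_i}$. The phases are zero in [1], where a footnote also allows different start times.

Each client picks one slot in each window, uniformly and independently. Let $a_{it}=E_i$ if client $i$ picks $t$, and $a_{it}=0$ otherwise. The server observes
$$\sum_i p_i\,a_{it}\,(w_{it}-w_t).\tag{1}$$
The algorithm of [1] adds (1) to $w_t$. In our lower bounds, the server may use all past observations and all of the $a_{it}$ in any way.

A time at which every client begins a window is a *common boundary*. If one exists, they recur with period $\Lambda=\operatorname{lcm}(E_1,\dots,E_N)$. Otherwise we set $\Lambda=\infty$. We also define
$$V=\sum_i p_i^2\,(E_i^3-E_i).$$

**Main Problem.** *What is the smallest worst-case error that a server can reach from the observations (1)?*

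## III. Federated Learning with Aggregation over Time

Our server has two components, a gradient estimator and an accelerated model update.

### A. Gradient estimation

The server sets all learning rates but the first to zero, so that (1) reveals $\sum_ip_ia_{it}\nabla F_i(w_t)$. To estimate $\nabla F(w)$, it idles for $E_{\max}$ rounds and then broadcasts $w$ for $m$ rounds. Numbering these $0,\dots,m-1$, it forms
$$\hat g=\sum_{t=0}^{m-1} h_t\sum_ip_ia_{it}\nabla F_i(w),\qquad h_t=\frac{6(t+1)(m-t)}{m(m+1)(m+2)}.\tag{2}$$
The weights $h_t$ sum to one.

### B. Global model update

We use accelerated stochastic gradient descent [18, Sec. 4.2]. Let $f$ be convex and $L$-smooth, with minimizer $x^*$ over $\mathcal W$. Suppose the gradient estimates are conditionally unbiased with variance at most $s^2$. From $x\in\mathcal W$, the method makes $\ell$ queries in $\mathcal W$ and returns $x^+\in\mathcal W$ with
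$$\mathbb Ef(x^+)-f(x^*)\le C\big(L\|x-x^*\|^2/\ell^2+\ell s^2/L\big).$$
If $f$ is $\mu$-strongly convex, a suitable $\ell=\lceil C\sqrt\kappa\rceil$ therefore gives
$$\mathbb Ef(x^+)-f(x^*)\le\tfrac1{16}\big(f(x)-f(x^*)\big)+Cs^2/\sqrt{\mu L}.\tag{3}$$
We call such a run a *stage*.

> **Algorithm 1.**
> 1. Set $S=\lfloor R/(6\ell E_{\max})\rfloor$ and start at any point of $\mathcal W$.
> 2. For $j=S-1,\dots,0$, run one stage using (2) with $m=m_j=E_{\max}+\lceil2^{-j}R/(4\ell)\rceil$.
> 3. Output the final point.

This takes $\sum_j\ell(m_j+E_{\max})\le R/2+3S\ell E_{\max}\le R$ rounds.

## IV. Convergence Analysis

We use the assumptions of [1], with the gradient bound imposed on $\mathcal W$.

**Assumption 1** (Strong convexity). Each $F_i$ is $\mu$-strongly convex.

**Assumption 2** (Smoothness). Each $F_i$ is $L$-smooth.

**Assumption 3** (Bounded gradients). $\|\nabla F_i(w)\|\le G$ for all $i$ and all $w\in\mathcal W$.

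Lemma 1 of [1] treats participation as independent of the current model, which fails inside a window. We work with the exact dependence between rounds instead. For a finitely supported sequence $h$ on $\mathbb Z$, write $\langle h,a_i\rangle=\sum_th_ta_{it}$.

**Lemma 1** (Scheduling variance). *For fixed phases, $\mathbb E\langle h,a_i\rangle=\sum_th_t$ and*
$$\operatorname{Var}\langle h,a_i\rangle=\sum_W\ \sum_{s,t\in W,\ s<t}(h_s-h_t)^2,$$
*where $W$ ranges over the windows of client $i$.*

*Proof.* The windows contribute independent terms $E_ih_U$, with $U$ uniform on $W$. Such a term has mean $\sum_Wh_t$ and variance $E_i\sum_Wh_t^2-(\sum_Wh_t)^2$, which equals the inner sum. ∎

**Lemma 2** (Parabolic weights). *Given the phases and the observations made before the idle rounds, the estimate (2) is unbiased for $w\in\mathcal W$, with variance at most $(1+12E_{\max}/m)\,G^2V/m^3$.*

*Proof.* A window that meets the $m$ rounds contains no round before the idle period. Lemma 1 therefore applies conditionally, and gives unbiasedness.

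Extend $h$ to $\mathbb R$ as the positive part of its parabola. Then $\int h'^2\le12/m^3$ and $\sup h'^2\le36/m^4$, and the total variation of $h'^2$ is at most $144/m^4$. Let $\lambda_W$ be the supremum of $h'^2$ on $[\min W,\min W+E_i)$. The squared distances between pairs in a window sum to $E_i^2(E_i^2-1)/12$. Comparing an upper Riemann sum with its integral gives
$$\operatorname{Var}\langle h,a_i\rangle\le\frac{E_i^3-E_i}{12}\sum_WE_i\lambda_W\le\frac{E_i^3-E_i}{12}\Big(\frac{12}{m^3}+\frac{144E_i}{m^4}\Big).$$
Multiply by $p_i^2G^2$ and sum over the independent clients. ∎

**Theorem 1** (Achievable rates). *Under Assumptions 1–3, the following hold for all phases.*

*(a) If $\Lambda<\infty$, some server achieves $\mathrm{err}\le Ce^{-cR/(\Lambda\sqrt\kappa)}$.*

*(b) Algorithm 1 achieves $\mathrm{err}\le C\kappa V/R^3+Ce^{-cR/(E_{\max}\sqrt\kappa)}$.*

*(c) Suppose also that, for a known $r>0$, $B(w^*,r)\subseteq\mathcal W$ and $\nabla^2F$ is $(\mu/r)$-Lipschitz. Then some server achieves $\mathrm{err}\le(1+o(1))V/R^3$. The limit is $R/(E_{\max}\log(2/\min_ip_i))\to\infty$, with $\kappa$ and $G/(\mu r)$ fixed.*

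*Proof.* The initial gap in $F$ is at most $G^2/(2\mu)$, and $\|w-w^*\|^2\le2(F(w)-F(w^*))/\mu$.

(a) Between consecutive common boundaries, $\sum_ta_{it}=\Lambda$ for every $i$. Holding the model fixed for this period gives an exact gradient. Iterate (3) with $s=0$.

(b) By (3) and Lemma 2, the final expected gap is at most
$$16^{-S}\frac{G^2}{2\mu}+\frac{CG^2V}{\sqrt{\mu L}}\sum_{j\ge0}16^{-j}\Big(\frac{4\ell\,2^j}{R}\Big)^3 .$$
The series converges, and $\ell^3/\sqrt{\mu L}\le C\kappa/\mu$.

(c) We make a one-step Newton correction [19, Sec. 5.7], computing the inverse Hessian by perturbing the objective. Let $\varepsilon_0^2=G^2V/(\mu^2R^3)$ and fix $\delta\in(0,1/14)$.

The proof of (b) also applies to $F-\langle v,\cdot\rangle$ for any known $v$ with $\|v\|\le G$. Since $V\ge\frac34E_{\max}^3\min_ip_i^2$, its exponential term is eventually negligible. A run of $\lfloor\delta R\rfloor$ rounds thus has root mean squared error at most $\varepsilon_1=C\sqrt{\kappa/\delta^3}\,\varepsilon_0$. Since $V\le E_{\max}^3$, we have $\varepsilon_1/r\to0$. The server proceeds in three steps.

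1. It makes five independent runs on $F$. As in the median trick [20], it selects the output $\tilde w$ that is the center of the smallest ball containing three outputs. If three outputs are within $x$ of $w^*$, then $\tilde w$ is within $3x$. Hence $\mathbb P(\|\tilde w-w^*\|>3x)\le10(\varepsilon_1/x)^6$, and $\mathbb E\|\tilde w-w^*\|^4\le C\varepsilon_1^4$.
2. It computes $\hat g$ at $\tilde w$ with $m=R-7\lfloor\delta R\rfloor-E_{\max}$. Write $\hat g=\|\hat g\|u$ with $\|u\|=1$.
3. With $\alpha=\sqrt{\varepsilon_1r}\le r\le G/\mu$, it makes one run on each of $F\mp\mu\alpha\langle u,\cdot\rangle$, obtaining $x_\pm$. It outputs $\hat w=\tilde w-\|\hat g\|(x_+-x_-)/(2\mu\alpha)$.

Let $H=\nabla^2F(w^*)$. Taylor's theorem gives
$$\|w-w^*-H^{-1}\nabla F(w)\|\le\|w-w^*\|^2/(2r).\tag{4}$$
The exact minimizers in step 3 lie within $\alpha$ of $w^*$. By (4), they lie within $\alpha^2/(2r)$ of $w^*\pm\mu\alpha H^{-1}u$. Now decompose
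$$\hat w-w^*=H^{-1}\big(\nabla F(\tilde w)-\hat g\big)+\big[\tilde w-w^*-H^{-1}\nabla F(\tilde w)\big]+\|\hat g\|\Big[H^{-1}u-\frac{x_+-x_-}{2\mu\alpha}\Big].$$
By Lemma 2, the first term has $L^2$ norm at most $(1+o(1))(1-7\delta)^{-3/2}\varepsilon_0$. By (4), the second has $L^2$ norm at most $C\varepsilon_1^2/r$. Given steps 1 and 2, the last bracket has $L^2$ norm at most $\frac3{2\mu}\sqrt{\varepsilon_1/r}$, and $\hat g$ has $L^2$ norm at most $CL\varepsilon_1$. The last two terms are therefore $o(\varepsilon_0)$. Letting $\delta\to0$ slowly completes the proof. ∎

## V. Lower Bounds

We first show that a large network leaves no lucky combination of rounds for the server to exploit. For a set $I$ of clients, $h$ supported on $\{0,\dots,R-1\}$, and $y\in\mathbb R$, define
$$\hat Q(h,y)=\sum_{i\in I}p_i^2\big(\langle h,a_i\rangle-y\big)^2,\qquad Q=\mathbb E\hat Q,\qquad D_k=\sum_{t\in\mathbb Z}(h_{t+k}-h_t)^2 .$$
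Under a uniform phase, two rounds at distance $k<E_i$ share a window with probability $1-k/E_i$. In that case Lemma 1 gives
$$\operatorname{Var}\langle h,a_i\rangle=\sum_{k=1}^{E_i-1}(1-k/E_i)\,D_k.\tag{5}$$

**Lemma 3** (Concentration of the schedule). *Let $R\ge E_{\max}$ and $\epsilon\in(0,1)$. Suppose that either*

*(i) the phases are fixed, each triple $(p_i,E_i,\theta_i)$ in $I$ occurs at least $n$ times, and $K=4$; or*

*(ii) the phases are independent and uniform, each pair $(p_i,E_i)$ in $I$ occurs at least $n$ times, and $K=64$.*

*Then $\hat Q\ge(1-\epsilon)Q$ for all $(h,y)$, except with probability at most $2R\,e^{-\epsilon^2n/(2KR)}$.*

*Proof.* Given $\theta_i$, write $\langle h,a_i\rangle-y=(\sum_th_t-y)+\sum_W\zeta_W$. There are at most $R/E_i+2$ independent centered terms $\zeta_W$. Each has $E_i$ equally likely outcomes, so $\zeta_W^2\le E_i\operatorname{Var}\zeta_W$. By Cauchy–Schwarz,
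$$(\langle h,a_i\rangle-y)^2\le(1+R+2E_i)\;\mathbb E\big[(\langle h,a_i\rangle-y)^2\mid\theta_i\big],$$
and $1+R+2E_i\le4R$.

In case (ii), the triangle inequality gives $D_k\le2D_{\lfloor k/2\rfloor}+2D_{\lceil k/2\rceil}$. The conditional variance is thus at most $\sum_{k<E_i}D_k\le8\sum_{k\le E_i/2}D_k$, which is at most 16 times (5).

In both cases, every summand of $\hat Q$ is at most $(KR/n)Q$. The matrix Chernoff bound [21] states that independent $k\times k$ matrices $0\preceq X_i\preceq\lambda \mathrm{Id}$ with $\sum_i\mathbb EX_i=\mathrm{Id}$ satisfy $\sum_iX_i\succeq(1-\epsilon)\mathrm{Id}$, except with probability at most $ke^{-\epsilon^2/(2\lambda)}$. Apply it on the range of $Q$, normalized so that $Q$ is the identity. ∎

### A. The cubic law

**Theorem 2.** *Let the phases be independent and uniform, $R\ge E_{\max}$, and $\epsilon\in(0,1/10)$. Suppose each pair $(p_i,E_i)$ is shared by at least $n\ge128\epsilon^{-2}R\log(2R/\epsilon)$ clients. For every $T$ and every server, there are quadratic losses satisfying Assumptions 1–3 with*
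$$\mathrm{err}\ge(1-10\epsilon)\,\frac{V}{(R+2E_{\max})^3}.$$
*These losses meet the hypothesis of Theorem 1(c) with $r=\epsilon G/(2\mu)$, so the constant there is optimal.*

*Proof.* Take $I$ to be all clients, and put $\Sigma=\sum_th_t$ and $P=\sum_ip_i^2\le1/n$. If $t_0$ is the midpoint of $\{-k,\dots,R-1\}$, then
$$\sum_{t=-k}^{R-1}(h_{t+k}-h_t)(t-t_0)=-k\Sigma .$$
Cauchy–Schwarz gives $D_k\ge12k^2\Sigma^2/(R+k)^3$. Also $\sum_{k<E_i}(1-k/E_i)k^2=(E_i^3-E_i)/12$. From (5) and $V/P\le E_{\max}^3$,
$$Q(h,1)\ge P(\Sigma-1)^2+\frac{V\Sigma^2}{(R+E_{\max})^3}\ge\frac V{V/P+(R+E_{\max})^3}\ge\frac V{(R+2E_{\max})^3}.$$
By Lemma 3, with probability at least $1-\epsilon$,
$$q:=\min_h\hat Q(h,1)\ge(1-\epsilon)V/(R+2E_{\max})^3 .$$

Let $F_i(w)=\frac\mu2\|w-z_i\|^2$, where the $z_i\sim\mathcal N(0,s^2\mathrm{Id}/d)$ are independent and $s=G/(\mu(1+3\epsilon))$. Take $\mathcal W=B(0,2\epsilon s)$. Every local update is $z_i-w_t$ times a common known scalar. Hence the server learns only the vectors $\sum_ip_ia_{it}z_i$.

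Given these vectors and the schedule, $w^*=\sum_ip_iz_i$ is Gaussian with covariance $s^2q\,\mathrm{Id}/d$. Among balls of a given radius, the one centered at the mean has the largest Gaussian mass. So for large $d$, with probability at least $1-\epsilon$,
$$\|\hat w-w^*\|^2\ge(1-\epsilon)s^2q,\qquad\max_i\|z_i\|\le(1+\epsilon)s,\qquad\|w^*\|\le2s\sqrt P\le\epsilon s .$$
The last two conditions imply Assumption 3 and $B(w^*,r)\subseteq\mathcal W$. By averaging, some fixed $z_1,\dots,z_N$ meeting them give the claimed bound, because $(1-2\epsilon)(1-\epsilon)^2(1+3\epsilon)^{-2}\ge1-10\epsilon$. ∎

### B. The lcm law

In this subsection $p_i=1/N$, $\kappa\ge4$, and the phases are fixed. A *class* consists of all clients with a given pair $(E_i,\theta_i)$. We fix an integer $R_0\ge E_{\max}$ such that
$$\text{every class has at least }200R_0\log(2R_0)\text{ clients.}\tag{6}$$
By rescaling we may take $\mu=1$, $L=\kappa$ and $G=4$. We let $\mathcal W=B(0,1)$.

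In each class, assign a third of the clients (rounded down) to type 0 and as many to type 1. Call the rest *masks*. Each type makes up the same fraction $\pi\ge1/5$ of the network.

A block of $R_0$ rounds is *good* if $\hat Q\ge Q/2$ on that block, with $I$ the set of masks. By Lemma 3(i) and (6), a block is bad with probability at most $1/(2R_0)$.

We now build losses whose minimizer stays hidden during a good block.

**Cutoff.** Fix a smooth function $\beta(w)\in[0,1]$ of $\|w\|^2$ that equals 1 on $B(0,1/2)$ and 0 outside $B(0,1)$. Its gradient and Hessian have norm at most an absolute constant $C_\beta\ge1$. Put $\gamma=1/(4C_\beta)$. If $f$ is convex, $(\kappa/4)$-smooth and $\gamma$-Lipschitz with $|f(0)|\le\gamma$, the product rule gives
$$\|\nabla(\beta f)\|\le1,\qquad-\mathrm{Id}\preceq\nabla^2(\beta f)\preceq(1+\kappa/4)\mathrm{Id}\quad\text{a.e.}\tag{7}$$

**Chain.** Set
$$M=\lceil R_0/\Lambda\rceil+1,\qquad q=e^{-16/\sqrt\kappa},\qquad\bar x_j=\frac{\gamma\,q^j}{20\sqrt{\kappa M}},\qquad\delta=\frac{(1-q)\,\bar x_M}8 .$$
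For $1\le j\le M$, let $d_j=\bar x_{j-1}-\bar x_j$ and $f_j=\frac2\pi\sum_{l=j}^M\bar x_l$. Let $\psi_j$ vanish on $(-\infty,d_j/3]$, with a derivative that rises linearly to $f_j$ at $2d_j/3$ and is constant afterwards.

Draw a uniformly random orthonormal frame $v_1,\dots,v_M$ in dimension $d=M+\lceil C\delta^{-2}\log(2NT)\rceil$. With $x_0=\bar x_0$ and $x_j=\langle v_j,w\rangle$, define
$$g_\tau(w)=\sum_{j\equiv\tau\ (\mathrm{mod}\ 2)}\psi_j(x_{j-1}-x_j),\qquad\tau\in\{0,1\}.$$
We call the $j$-th term *link $j$*. Since
$$\psi_j''\le3f_j/d_j\le30q/(1-q)^2\le30\kappa/256,$$
and the links of one type use disjoint coordinates, $g_\tau$ is $(\kappa/4)$-smooth. Since $1-q\ge1/\sqrt\kappa$, we have $f_j\le\gamma/(2\sqrt M)$. So $g_\tau$ is $\gamma$-Lipschitz and $|g_\tau(0)|\le\gamma$, and (7) applies.

Let $\bar w=\sum_{j=1}^M\bar x_jv_j$, which has norm at most $1/160$. Because $d_j\ge8\delta$, the chain has two properties.

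- **(P1)** Both $g_\tau$ are affine on $B(\bar w,\delta)$, and $2\bar w+\pi\nabla(g_0+g_1)(\bar w)=0$.
- **(P2)** If $j\ge2$ and $|x_{j-1}|,|x_j|\le\delta$, then link $j$ and its gradient vanish.

**Losses.** Put
$$s=\frac\gamma4,\qquad\nu^2=\frac{s^2}{2dN^2},\qquad b=\frac{\nu}{15R_0^{3/2}},\qquad u=b\bar w,\qquad\rho=b\delta .$$
For the masks, draw independent $y_i\sim\mathcal N(0,s^2\mathrm{Id}/d)$, conditioned on the event $\Omega=\{\max_i\|y_i\|\le2s\}$. This event has probability at least $1-Ne^{-d/2}\ge9/10$. Let $z_i$ be $y_i$ minus the average of the $y$'s, so that $\|z_i\|\le\gamma$. Define
$$F_i(w)=\|w\|^2+\Delta_i(w),\qquad\Delta_i(w)=\begin{cases}b^2\,(\beta g_\tau)(w/b)&i\text{ of type }\tau,\\ \langle z_i,w\rangle&i\text{ a mask.}\end{cases}\tag{8}$$
By (7), Assumptions 1–3 hold. The $z_i$ sum to zero, so by (P1) the minimizer is $u$. Since $M,R_0\le N$, the definitions give
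$$\log(1/\rho)\le\frac{32R_0}{\Lambda\sqrt\kappa}+C\log(\kappa NT).\tag{9}$$

**Lemma 4** (Hidden minimizer). *Fix the schedule of a good block and run any server on (8) during that block. With probability at least $1/2$, neither its broadcasts nor its output lie in $B(u,\rho)$.*

*Proof.* We drop the conditioning on $\Omega$ and bound the probability of entering the ball by $1/5$. Restoring the conditioning raises this to at most $2/9$. Number the rounds $0,\dots,R_0-1$, and call the output $w_{R_0}$.

*Step 1: what the server sees.* A local step maps $w$ to $(1-2\eta)w-\eta\nabla\Delta_i(w)$, with $1-2\eta>0$. Unrolling gives $w_{it}-w_t=-c_t(2w_t+e_{it})$. Here $c_t>0$ is known, and $e_{it}$ is a convex combination of the values of $\nabla\Delta_i$ along the local path. The observation is therefore equivalent to $\sigma_t+\xi_t$, where
$$\sigma_t=\frac1N\sum_{\text{types }0,1}a_{it}e_{it},\qquad\xi_t=\frac1N\sum_{\text{masks}}a_{it}z_i .$$
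Equivalently, before choosing $w_t$ the server receives $S_t+X_t$, where $S_t=\sum_{r<t}\sigma_r$ and $X_t=\sum_{r<t}\xi_r$. For types 0 and 1 we have $\|e_{it}\|\le b$, and $\sum_ta_{it}\le3R_0$. Hence $\|S_t-S_{t'}\|\le3R_0b$ for all $t,t'$.

*Step 2: the masks supply independent noise.* Let $\mathcal J$ be the set of common boundaries in $\{1,\dots,R_0\}$, so that $|\mathcal J|\le M-1$. Given $\lambda_1,\dots,\lambda_{R_0}$, put $h_r=\sum_{t>r}\lambda_t$ for $0\le r<R_0$, and $h_r=0$ elsewhere. The coordinates of $\sum_t\lambda_tX_t=\sum_rh_r\xi_r$ are independent Gaussians with variance
$$\frac{s^2}d\min_y\hat Q(h,y)\ \ge\ \nu^2\sum_{\text{masks}}\operatorname{Var}\langle h,a_i\rangle\ \ge\ \nu^2\sum_{t\notin\mathcal J}\lambda_t^2 .$$
The first inequality holds because the block is good. The second follows from Lemma 1: if $t\notin\mathcal J$, some mask has $t-1$ and $t$ in one window, and $h_{t-1}-h_t=\lambda_t$.

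Hence, in distribution, $X_t=X'_t+\nu Z_t$. Here the $Z_t$ with $t\notin\mathcal J$ are independent standard Gaussian vectors, $Z_t=0$ on $\mathcal J$, and $X'$ is independent of $Z$ and of the frame. Fix $X'$ and the server's random seed. The server now receives $S_t+\nu Z_t$.

*Step 3: only common boundaries are informative.* Let $t^-$ be the largest element of $\mathcal J\cup\{0\}$ not exceeding $t$. In the *delayed run*, the server receives $S_{t^-}+\nu Z_t$ instead.

Given the frame and the history, the two responses are identical when $t\in\mathcal J$. Otherwise they are Gaussians with covariance $\nu^2\mathrm{Id}$ whose means differ by at most $3R_0b$. By the chain rule, the Kullback–Leibler divergence between the transcripts is at most $9R_0^3b^2/(2\nu^2)=1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$.

*Step 4: one link per common boundary.* Let $k(t)=|\mathcal J\cap[1,t]|$. Define a *truncated run* as the delayed run in which round $t$ uses only the links $j\le k(t)+1$. By induction, its point $w_t$ is a function of $Z$ and $v_1,\dots,v_{k(t)}$.

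For type $\tau$, let $k'\in\{k(t),k(t)+1\}$ have the parity of $\tau$. The local iterates of this type depend only on $Z$ and $v_1,\dots,v_{k'}$. Its omitted links involve only vectors $v_j$ with $j>k'$.

Given the earlier vectors, such a $v_j$ is uniform on the unit sphere of a subspace of dimension at least $d-M$. For a local iterate $w$, the event that $\|w\|\le b$ and $|\langle v_j,w\rangle|>b\delta$ thus has probability at most $2e^{-(d-M)\delta^2/2}$. The same holds for $v_M$ and each $w_t$, since $k(t)<M$. There are at most $4R_0TM$ such events. By the choice of $d$, none occurs with probability at least $9/10$.

In that case the omitted links have no effect at any local iterate. This follows from (P2) inside $B(0,b)$ and from the cutoff outside it. The truncated and delayed runs then coincide, by induction over the local steps. Moreover, each $w_t$ has $\|w_t\|>b$ or $|\langle v_M,w_t\rangle|\le\rho$. Since $B(u,\rho)\subseteq B(0,b/2)$ and $\langle v_M,u\rangle\ge8\rho$, it lies outside $B(u,\rho)$. Adding the distance from Step 3 gives the bound $1/5$. ∎

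Over a longer horizon the server may learn the masks. We defeat this by placing a fresh, smaller copy of the construction around the minimizer, and repeating.

**Theorem 3.** *Let $p_i=1/N$ and $\kappa\ge4$, and let $R_0\ge E_{\max}$ satisfy (6). Suppose that $R\le R_0$ or $T=1$. For every server, there are losses satisfying Assumptions 1–3 with*
$$\mathrm{err}\ge\exp\left(-C\Big\lceil\frac R{R_0}\Big\rceil\Big(\frac{R_0}{\Lambda\sqrt\kappa}+\log(\kappa NT)\Big)\right).$$

*Proof.* It suffices to prove the bound on average over random losses. If $R\le R_0$, use (8). The block is good with probability at least $1/2$, so Lemma 4 gives $\mathbb E\|\hat w-w^*\|^2\ge\rho^2/4$. The claim follows from (9).

Now let $T=1$. Replace each mask term in (8) by $\beta(w)\langle z_i,w\rangle$. Lemma 4 remains true, because the new observations can be computed from the old ones. Indeed, they agree when $\|w_t\|\le1/2$. When $\|w_t\|>1/2$ we have $\sigma_t=0$, so the old observation reveals $\xi_t$, and the new one is $\beta(w_t)\xi_t+\langle\xi_t,w_t\rangle\nabla\beta(w_t)$.

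*Nesting.* Every $\Delta_i$ now obeys the bounds (7), vanishes outside $B(0,1)$, and is affine on $B(u,\rho)\subseteq B(0,1/2)$. Take independent copies $(\Delta^k,u_k)$ for $k\ge0$. Define
$$o_0=0,\qquad o_{k+1}=o_k+\rho^ku_k,\qquad B_k=B(o_k,\rho^k),$$
$$F_i(w)=\|w\|^2+\sum_{k\ge0}\rho^{2k}\Delta_i^k\big((w-o_k)/\rho^k\big).$$
The Hessian of copy $k$ vanishes outside $B_k\setminus B_{k+1}$, and these sets are disjoint. So Assumptions 1 and 2 hold for all partial sums, and hence in the limit. On $\mathcal W$, the gradients have norm at most $2+\sum_k\rho^k\le4$.

By (P1) and induction, the global loss built from copies $0,\dots,k-1$ equals $\|w-o_k\|^2$ plus a constant on $B_k$. Therefore $w^*=\lim_k o_k$, and $w^*\in B_{k+1}\subseteq B(o_k,\rho^k/2)$ for every $k$.

*Progress of the server.* Fix the schedule and the server's seed. Define the *depth* as the largest $k$ such that some broadcast so far lies in $B_k$, or zero if there is none.

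Suppose a good block begins at depth $k$. This event and the history depend only on copies $0,\dots,k$, which we reveal to the server. Since $T=1$, the observation is linear in the losses, and the revealed terms can be subtracted. Until it enters $B_{k+2}$, the server faces a rescaled instance of Lemma 4 given by the independent copy $k+1$. So it enters $B_{k+2}$ during the block with probability at most $1/2$.

At the moment it does so, copy $k+2$ is still independent of the history. The argument then repeats, because a server that starts in the middle of a block is a special case of Lemma 4. The expected gain in depth over a good block is thus at most $1+\frac12+\frac14+\dots=2$.

Any fixed point lies in $B(u,\rho)$ with probability at most $1/2$. The same argument therefore bounds the expected gain from any single broadcast by 2, whatever the schedule. A bad block contributes at most $2R_0$ in expectation, and occurs with probability at most $1/(2R_0)$.

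Counting the output as one more broadcast, the final depth $D$ satisfies $\mathbb ED\le3\lceil R/R_0\rceil+2$. Since $\hat w\notin B_{D+1}$, we have $\|\hat w-w^*\|\ge\rho^{D+1}/2$. Jensen's inequality gives $\mathbb E\|\hat w-w^*\|^2\ge\frac14\rho^{2\mathbb ED+2}$, and (9) completes the proof. ∎

**Corollary 1** (The lcm law). *Let $p_i=1/N$, $\kappa\ge4$, $T=1$ and $\Lambda<\infty$. Suppose every class has at least $C\Lambda\sqrt\kappa\log^2(\kappa N)$ clients. For every $\varepsilon\le(\kappa N)^{-C}$, the optimal number of rounds needed to guarantee $\mathrm{err}\le\varepsilon$ is $\Theta(\Lambda\sqrt\kappa\log(1/\varepsilon))$.*

*Proof.* The upper bound is Theorem 1(a). For the lower bound, $R_0=\lceil\Lambda\sqrt\kappa\log(\kappa N)\rceil$ satisfies (6). Theorem 3 gives $\log(1/\varepsilon)\le C'(R/R_0+1)\log(\kappa N)$ for an absolute $C'$. Take $C\ge2C'$ and rearrange. ∎

For arbitrary $T$, let $n$ be the smallest class size and take $R_0=R$. This gives the matching bound $\mathrm{err}\ge e^{-CR/(\Lambda\sqrt\kappa)}$ whenever $\Lambda\sqrt\kappa\log(\kappa NT)\le R\le cn/\log n$.

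## VI. Comparison with the Benchmarks

The experiments of [1] favor the random scheduler over two benchmarks. With a better server, the worst-case comparison at high accuracy is different.

**Benchmark 1: train as soon as energy arrives.** Keep the scaling by $E_i$, but let each client use the same slot in every window.

**Proposition 1.** *With fixed slots, for all phases and all $N$, some server achieves $\mathrm{err}\le\varepsilon<1$ in $O(\kappa E_{\max}\log^2(E_{\max}/\varepsilon))$ rounds.*

*Proof.* We use a cascade of moving averages [22]. Let $h$ be the $k$-fold convolution of the uniform distribution on $E_{\max}$ consecutive rounds. The sequence $a_{it}-1$ is a sum of complex exponentials of modulus one, at the frequencies $l/E_i$ for $1\le l<E_i$. The Fourier transform of $h$ at each has modulus at most $(E_{\max}\sin(\pi l/E_i))^{-k}\le2^{-k}$, where $\pi$ now has its usual meaning.

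Using these weights in (2), $kE_{\max}$ rounds give a gradient with error at most $GE_{\max}2^{-k}$. A projected gradient step of size $1/L$ contracts by $1-1/\kappa$. After $\lceil\kappa k\rceil$ steps, the distance to $w^*$ is at most $(e^{-k}+E_{\max}2^{-k})G/\mu$. Take $k=\lceil\log_2(2E_{\max}/\varepsilon)\rceil$. ∎

The polynomial barrier of Theorem 2 is therefore caused by redrawing the slot in each window.

**Benchmark 2: wait for all clients.** This gives an exact gradient every $E_{\max}$ rounds, so with acceleration it needs $O(E_{\max}\sqrt\kappa\log(1/\varepsilon))$ rounds. Under the conditions of Corollary 1, every server for the random scheduler is slower by a factor $\Omega(\Lambda/E_{\max})$. For the cycles $1,2,\dots,E$, this factor is $e^{(1+o(1))E}$.

**More energy can slow training.** Suppose all clients start together with cycle $E$, and half of them are upgraded to cycle $E-1$. Then $\Lambda$ rises from $E$ to $E(E-1)$. Under the conditions of Corollary 1, the optimal training time grows by a factor $\Theta(E)$. Rounding every cycle up to a power of two on a common clock avoids this, since it gives $\Lambda<2E_{\max}$.

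## VII. Conclusion

For the randomized scheduler of [1] with aggregated updates, the optimal rate in a large network is set by how often all windows end together. When they do so every $\Lambda$ rounds, the optimal exponent is of order $1/(\Lambda\sqrt\kappa)$. With random phases, the optimal normalized error is asymptotically $V/R^3$ in the range of Theorems 1(c) and 2.

Two gaps remain. Without a Lipschitz Hessian, our cubic bounds differ by a factor $O(\kappa)$. With several local steps, the lcm lower bound is proved only for horizons up to order $n/\log n$.
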